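# The Capacity of Feedback between d-Separated Clusters in C-DMGs over DMGs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cycle in a cluster-directed mixed graph (C-DMG) may be real feedback or a by-product of clustering. In the second case d-separation implies conditional independence, while in the first one needs σ-separation. We ask how many bits of conditional mutual information real feedback can create between d-separated clusters. For differentiable, uniquely solvable feedback with an observational density, the answer depends on the cluster sizes, which neither criterion sees. In every C-DMG, the supremum is zero under σ-separation and infinite under d-connection. In the remaining case, it is at least the size of the smallest cluster and less than the number of conditioning variables. When the two clusters drive the cycles directly, it is exactly the logarithm of the number of ways in which disjoint cycles can cross the separator. For a loop between clusters of sizes $a$ and $b$, this is $\log_2\binom{a+b}{a}$, and a small-gain condition lowers it to exactly $\min(a,b)$.

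## 1 Introduction

In acyclic structural causal models, d-separation implies conditional independence. This remains true for linear models with feedback, but Spirtes (1995) gave a nonlinear counterexample. Forré and Mooij (2017, 2020) introduced σ-separation, which is sound for all input/output structural causal models (ioSCMs) and their directed mixed graphs (DMGs). Later work treats solvability (Bongers et al., 2021), finite models without unique solutions (Ferradini et al., 2025) and bipartite causal graphs (Mooij, 2026). These criteria say when a conditional dependence must vanish. They do not bound it otherwise.

The issue is acute for cluster graphs (Anand et al., 2023), whose cycles need not be real. If the underlying graph is an acyclic directed mixed graph (ADMG), d-separation between clusters is sound, and its completeness depends on the cluster sizes (Ferreira and Assaad, 2025a; Yvernes et al., 2025). If the underlying graph is a DMG, Ferreira and Assaad (2025b) show that σ-separation is sound and graphically complete, whatever the sizes. One drawing thus has two readings. We ask how wrong an analyst can be who adopts the acyclic reading when the cycles are real. We call the largest possible conditional mutual information the *capacity*, and make four contributions:

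- We bound the capacity between d-separated clusters by a count of cycle families. The bound does not depend on the nonlinearity, the noise or the strength of the feedback.
- We prove a trichotomy for all C-DMGs. In particular, every σ-connection can carry a full bit, so no capacity lies strictly between 0 and 1.
- We compute the capacity exactly when the two clusters drive the cycles.
- We prove a smaller sharp bound for feedback of small gain.

Section 2 sets out the definitions, Section 3 states the results, and Section 4 discusses their limits. The appendix contains the proofs and credits the classical tools they use.

## 2 Preliminaries

An ioSCM has independent latent variables with values in standard Borel spaces, real observed variables, and a Borel mechanism $f_V$ for each observed variable $V$. Input variables are held fixed. In its DMG $\mathcal G$, the observed arguments of $f_V$ are the parents of $V$, and a bidirected edge marks a shared latent argument. A mechanism may ignore some of its arguments. We abbreviate "strongly connected component" to SCC.

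**Definition 1 (Regular ioSCM).** An ioSCM is regular if it satisfies the following conditions, where $S$ ranges over the SCCs of $\mathcal G$ with $|S|\ge2$.

- (R1) The mechanisms of $S$ are $C^1$ in the variables of $S$.
- (R2) For each $T\subseteq S$ and all values of the other observed and latent variables, the equations of $T$ have exactly one solution, and $\mathrm{Id}-\partial f_T/\partial v_T$ is invertible there.
- (R3) The observational law has a density with respect to a product of σ-finite measures, with Lebesgue measure for each variable on a cycle.

Noise need not be additive, invertible or finite-dimensional, and variables outside cycles may be discrete.

**Definition 2 (C-DMG over DMGs; Ferreira and Assaad, 2025b).** Partition the observed variables into clusters. The C-DMG $\mathcal G^c$ has an edge $C\to C'$ (resp. $C\leftrightarrow C'$) when $\mathcal G$ has such an edge between a member of $C$ and a member of $C'$. We then call $\mathcal G$ compatible with $\mathcal G^c$. The maximal compatible DMG $\mathcal G^{\max}$ contains every edge between distinct variables that $\mathcal G^c$ allows.

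Throughout, $\mathbb C_X,\mathbb C_Y,\mathbb C_W$ are disjoint sets of clusters, and $X,Y,W$ are the corresponding sets of variables. A walk is *d-open* if its colliders are in $\mathbb C_W$ and its other vertices are not. A *σ-open* walk may also have inner non-colliders in $\mathbb C_W$, provided that the adjacent edges pointing out of them stay in their SCC. Separation means that no open walk joins $\mathbb C_X$ to $\mathbb C_Y$.

**Definition 3 (Capacity).** The capacity $\mathrm{Cap}$ of the query $(\mathbb C_X,\mathbb C_Y,\mathbb C_W)$ is the supremum of the conditional mutual information $I(X;Y\mid W)$ over regular ioSCMs whose DMG is compatible with $\mathcal G^c$. Logarithms are in base 2.

**Definition 4 (Split).** A split partitions the ancestors of $\mathbb C_X\cup\mathbb C_Y\cup\mathbb C_W$ into two sides, one containing $\mathbb C_X$ and the other $\mathbb C_Y$, so that every edge between the sides is directed and has its tail in $\mathbb C_W$. We write $A\supseteq X$ and $B\supseteq Y$ for the variables of the two sides. A *gate* is a cluster with a child on the other side in its own SCC. We write $a$ and $b$ for the numbers of variables in the gates of each side.

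A split exists whenever the query is d-separated (Property 1).

**Definition 5 (Crossing pattern).** Fix a split and a compatible DMG $\mathcal G$. The crossing pattern of a family of vertex-disjoint directed cycles within $A\cup B$ is the set of tails of its edges that change sides. We write $N(\mathcal G)$ for the number of distinct patterns, including the empty one.

## 3 Conditional Information in C-DMGs over DMGs

We first bound the capacity and classify all queries. We then compute exact values, and finally consider small gain.

### 3.1 The d-separation as an information bound

**Theorem 1 (Upper bound).** *Fix a split and a regular ioSCM with compatible DMG $\mathcal G$. For almost every $w$,*
$$I(X;Y\mid W=w)\le\log N(\mathcal G)\le\log N(\mathcal G^{\max})\le\log\binom{a+b}{a}.$$

If $\mathcal G$ is acyclic, then $N(\mathcal G)=1$ and we recover conditional independence. More generally, if disjoint cycles of $\mathcal G$ can pass from $A$ to $B$ at most $k$ times in total, then $N(\mathcal G)\le\sum_{j\le k}\binom aj\binom bj$. An observational quantity therefore gives a lower bound on the amount of real feedback beneath a cluster cycle.

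**Theorem 2 (Trichotomy).** *Let $m$ be the size of the smallest cluster of $\mathcal G^c$.*

1. *If the query is σ-separated, then $\mathrm{Cap}=0$.*
2. *If it is d-separated but not σ-separated, then $m\le\mathrm{Cap}<|W|$.*
3. *If it is not d-separated, then $\mathrm{Cap}=\infty$.*

*The lower bounds already hold for $C^\infty$ mechanisms that contract a weighted maximum norm.*

Item 1 is the known soundness of σ-separation (Forré and Mooij, 2020, Theorem 5.2; Ferreira and Assaad, 2025b, Theorem 1). Theorem 2 of the latter paper turns a σ-connection between clusters into a σ-connection in a compatible graph. Item 2 turns it into models with nearly $m$ bits of dependence. When all clusters have size $m$, the capacity is of order $m$ exactly for the queries on which the two criteria disagree.

**Example 1.** Figure 2d of Ferreira and Assaad (2025b) has a cycle $C_Y\to C_U\to C_R\to C_Y$, and $C_R$ is the only other cluster that $C_X$ points to. No bidirected edge joins $C_X$ or $C_R$ to another cluster. Condition on all clusters except $C_X$ and $C_Y$. Then $\{C_X,C_R\}$ is one side of a split, with gates $C_R$ and $C_U$. If these two clusters are singletons, the capacity is exactly one bit.

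The SC-projection of that paper adds a bidirected edge between any two clusters of an SCC. This opens $C_X\to C_R\leftrightarrow C_Y$ and makes the capacity infinite. Feedback can thus imitate hidden confounding only to a limited extent.

### 3.2 The exact capacity of driven cycles

**Definition 6 (Driven query).** A query is driven if $\mathbb C_X$ and $\mathbb C_Y$ are single clusters, each alone in its SCC, and every ancestor of $\mathbb C_X\cup\mathbb C_Y\cup\mathbb C_W$ that is not alone in its SCC is a child of one of them.

**Theorem 3 (Exact capacity).** *For a driven query and any split, $\mathrm{Cap}=\log N(\mathcal G^{\max})$.*

The capacity is an average over $W$, so strong dependence at a rare value of $W$ would not suffice. In our construction, $X$ selects a crossing pattern and $Y$ selects the position of a lattice. The equilibrium records the pattern by which of its coordinates lie near the lattice. The pattern can be read from $W$ and $Y$ together, but is almost independent of $W$.

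**Example 2.** Consider $C_X\to C_U\rightleftarrows C_V\leftarrow C_Y$, conditioned on $C_U$ and $C_V$, of sizes $a$ and $b$. This is the cluster version of Spirtes' graph. Its capacity is
$$\log\sum_j\binom aj\binom bj=\log\binom{a+b}a .$$

**Example 3.** Condition on a cycle $C_1\to C_2\to C_3\to C_4\to C_1$. Let $C_X$ point to $C_1$ and $C_3$, and let $C_Y$ point to $C_2$ and $C_4$. The capacity is $\log\sum_j\prod_{i=1}^4\binom{|C_i|}{j}$.

### 3.3 Small gain: one bit per loop

Let $S$ be an SCC of $\mathcal G$ meeting both sides. Let $U_S$ be the variables of $S\cap A$ with a child in $S\cap B$, and define $V_S$ symmetrically. Solving the equations of each side of $S$ gives response maps $U_S=\varphi_S(V_S)$ and $V_S=\psi_S(U_S)$. The following condition is modeled on that of Zames (1966).

**Definition 7 (Small gain).** The model has small gain if for each such $S$ there is a constant $\lambda_S>0$ such that $\varphi_S$ is $\lambda_S$-Lipschitz and $\psi_S$ is $\lambda_S^{-1}$-Lipschitz. Norms are Euclidean, and the bounds must hold for all values of the other arguments.

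**Theorem 4 (Small gain).** *In a regular ioSCM with small gain, $I(X;Y\mid W=w)\le\min(a,b)$ for almost every $w$. In Example 2, the supremum of $I(X;Y\mid W)$ over such models equals $\min(a,b)$.*

For large $a=b$, small gain roughly halves the capacity of Example 2. For $a=1$, it lowers the capacity from $\log(b+1)$ to one bit. All crossing patterns remain available, so counting cannot give this bound. The proof instead represents the loop determinant as an overlap of two projections.

Differentiability is essential to all the upper bounds. Take a model from Theorem 4 with $a=b=k$, and encode each of $C_U$ and $C_V$ by a Borel bijection $\mathbb R^k\to\mathbb R$ that preserves Gaussian measure. The result is a uniquely solvable scalar loop that has a density and carries nearly $k$ bits.

## 4 Conclusion

For regular models, σ-separation characterizes zero capacity and d-separation characterizes finite capacity. Between the two, the cluster sizes control how much dependence real feedback can create.

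This work has two limitations. For queries that are not driven, we bound the capacity from both sides but give no general formula. Also, our extremal models have steep or rapidly oscillating mechanisms, and we do not quantify what is possible under bounds on higher derivatives.

## A Appendix

### A.1 Additional Notations and Properties

Distances between laws are in total variation. For a matrix $M$, we write $M[J]$ for the submatrix with columns $J$. The first property is a form of the moralization criterion (Lauritzen et al., 1990).

**Property 1 (Existence of splits).** *A d-separated query has a split.*

*Proof.* Restrict to the ancestors of the query and delete the directed edges with tail in $\mathbb C_W$. Take as first side the connected components meeting $\mathbb C_X$. If they met $\mathbb C_Y$, there would be a path from $\mathbb C_X$ to $\mathbb C_Y$ with no non-collider in $\mathbb C_W$.

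Call a collider of this path bad if it is not an ancestor of $\mathbb C_W$. A bad collider has a directed path to $\mathbb C_X$ or $\mathbb C_Y$ that avoids $\mathbb C_W$. Use these paths to replace the part before the last bad ancestor of $\mathbb C_X$, and then the part after the first remaining bad collider. At each remaining collider outside $\mathbb C_W$, insert a round trip to a nearest descendant in $\mathbb C_W$. The resulting walk is d-open, a contradiction. ∎

The next property is a formula of Kac–Rice type (see Azaïs and Wschebor, 2009). We prove it because we make no transversality or noise assumption.

**Property 2 (Law of an equilibrium).** *Let $\alpha\sim\mu$ and $\beta\sim\nu$ be independent and standard Borel. Let $\varphi_\alpha:\mathbb R^{n_2}\to\mathbb R^{n_1}$ and $\psi_\beta:\mathbb R^{n_1}\to\mathbb R^{n_2}$ be $C^1$ maps, measurable in the parameter. Suppose that $u=\varphi_\alpha(v)$, $v=\psi_\beta(u)$ has almost surely a unique solution $Z$. Then there are kernels of finite measures $\mu_w,\nu_w$ such that, outside a Lebesgue-null set of values $w=(u,v)$, the law of $(Z,\alpha,\beta)$ is*
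$$\big|\det\big(\mathrm{Id}-\varphi_\alpha'(v)\psi_\beta'(u)\big)\big|\;\mu_w(d\alpha)\,\nu_w(d\beta)\,dw .$$

*Proof.* Put $n=n_1+n_2$, $F_\alpha(w)=u-\varphi_\alpha(v)$ and $G_\beta(w)=v-\psi_\beta(u)$. Let $\bar\mu$ be the image of $dv\,\mu(d\alpha)$ under $(v,\alpha)\mapsto((\varphi_\alpha(v),v),\alpha)$. Its first marginal is locally finite. Write the part of $\bar\mu$ lying over the absolutely continuous part of this marginal as $\mu_w(d\alpha)\,dw$. Define $\nu_w$ symmetrically.

By Lusin's theorem, the parameter spaces are exhausted, up to null sets, by increasing sequences of compact sets on which $\alpha\mapsto\varphi_\alpha$ and $\beta\mapsto\psi_\beta$ are continuous into $C^1_{\rm loc}$. Restrict all measures to one such pair $K,K'$. Apply Lebesgue's differentiation theorem to a countable dense subset of $C(K)$. For almost every $w_0$ and all $H\in C_c(\mathbb R^n\times K)$, we obtain as $r\to0$
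$$r^{-n}\int H\Big(\frac{w-w_0}r,\alpha\Big)\,d\bar\mu\longrightarrow\iint H(s,\alpha)\,ds\,\mu_{w_0}(d\alpha).$$

Write $s=(s_u,s_v)$. Choose $H(s,\alpha)=h(-F_\alpha'(w_0)s,\alpha)\chi(s_v)$, with $h,\chi$ continuous and compactly supported, $\chi\ge0$ and $\int\chi=1$. When $F_\alpha(w_0+rs)=0$ and $s_v$ is bounded, $-F'_\alpha(w_0)s=F_\alpha(w_0)/r+o(1)$ uniformly on $K$. Hence
$$r^{-n_1}\iint h\big(F_\alpha(w_0)/r+o(1),\alpha\big)\chi(s_v)\,ds_v\,\mu(d\alpha)\longrightarrow\iint h(z,\alpha)\,dz\,\mu_{w_0}(d\alpha).$$
Taking $h\ge0$ equal to 1 on a large ball shows that $r^{-n_1}\mu\{|F_\alpha(w_0)|\le Rr\}$ stays bounded for each $R$. By uniform continuity of $h$, we may therefore drop the $o(1)$.

The same argument applies to $G_\beta$. Put $z=(F_\alpha(w_0),G_\beta(w_0))/r$. By independence, $r^{-n}$ times the law of $(z,\alpha,\beta)$ converges vaguely to $dz\,\mu_{w_0}(d\alpha)\,\nu_{w_0}(d\beta)$.

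Let $T$ be the Jacobian of $(F_\alpha,G_\beta)$ at $w_0$, so that $\det T=\det(\mathrm{Id}-\varphi'_\alpha\psi'_\beta)$. On the closed unit ball $\mathsf B$, we have uniformly
$$(F_\alpha,G_\beta)(w_0+rs)/r=z+Ts+o(1).$$
If $Z\in w_0+r\mathsf B$, then $-z$ is thus within $o(1)$ of $T\mathsf B$. Conversely, fix a compact subset of the open set $\{\det T\ne0,\ |T^{-1}z|<1\}$. On it, for small $r$, the map $s\mapsto s-T^{-1}(F_\alpha,G_\beta)(w_0+rs)/r$ sends $\mathsf B$ into itself. Brouwer's theorem and uniqueness give $Z\in w_0+r\mathsf B$.

For fixed $(\alpha,\beta)$, both limiting sets of values $z$ have volume $|\det T|\operatorname{vol}\mathsf B$. So for continuous $g\ge0$ on $K\times K'$,
$$\frac{\mathbb E[g(\alpha,\beta);\,Z\in w_0+r\mathsf B]}{\operatorname{vol}(r\mathsf B)}\longrightarrow\iint g\,|\det T|\,d\mu_{w_0}\,d\nu_{w_0}.$$
This identifies the density outside a null set carrying the singular part of the law of $Z$. Finally let $K$ and $K'$ increase. ∎

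Part (b) below is a variant of the dimension bound of Holevo (1973).

**Property 3 (Two information bounds).** *Let $(\alpha,\beta)$ have law $D(\alpha,\beta)\,\mu(d\alpha)\,\nu(d\beta)$, with $\mu,\nu$ finite. Then $I(\alpha;\beta)\le\log N$ in each of the following cases.*

- *(a) $D=|\langle x(\alpha),y(\beta)\rangle|$, with $x,y$ taking values in $\mathbb R^N$.*
- *(b) $P_\alpha Q_\beta P_\alpha=D(\alpha,\beta)P_\alpha$, for orthogonal projections of rank $d/N$ on $\mathbb C^d$.*

*Proof.* Put $c(\alpha)=\int D\,d\nu$. It suffices to find $h\ge0$ with $\int h\,d\nu\le N$ and $D\le c(\alpha)h(\beta)$ almost everywhere. Indeed, the law of $\beta$ given $\alpha$ then has relative entropy at most $\log N$ with respect to the normalization of $h\nu$. The mean of this relative entropy is at least $I(\alpha;\beta)$.

(a) The integrable functions of the form $\langle x,y(\cdot)\rangle$ form a subspace of $L^1(\nu)$ of dimension at most $N$. By Auerbach's lemma, it has a basis of unit vectors $h_i$ in which every unit vector has coordinates of modulus at most 1. Take $h=\sum_i|h_i|$.

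(b) Put $\Sigma=\int Q_\beta\,d\nu$. Almost every $Q_\beta$ vanishes on $\ker\Sigma$. Set $\tilde Q_\beta=\Sigma^{-1/2}Q_\beta\Sigma^{-1/2}$, inverting $\Sigma$ on its range. Since $\|\Sigma^{1/2}P_\alpha\Sigma^{1/2}\|=\|P_\alpha\Sigma P_\alpha\|=c(\alpha)$,
$$\tfrac dN D=\operatorname{tr}(P_\alpha Q_\beta)=\operatorname{tr}(\Sigma^{1/2}P_\alpha\Sigma^{1/2}\tilde Q_\beta)\le c(\alpha)\operatorname{tr}\tilde Q_\beta .$$
Take $h=\frac Nd\operatorname{tr}\tilde Q_\beta$, whose integral is $\frac Nd\operatorname{rank}\Sigma\le N$. ∎

We next represent vectors by anticommuting matrices, as in Tsirelson (1980).

**Property 4 (Determinants as overlaps).** *Let $\Phi$ and $\Psi$ range over real $k\times n$ and $n\times k$ matrices of operator norm at most 1. There are orthogonal projections $P_\Phi,Q_\Psi$ of rank $2^{-k}d$ on some $\mathbb C^d$, continuous in $\Phi$ and $\Psi$, with*
$$P_\Phi Q_\Psi P_\Phi=2^{-k}\det(\mathrm{Id}-\Phi\Psi)\,P_\Phi .$$

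*Proof.* Let $x_j$ and $y_j$ be the rows of
$$\big(-\Phi,\ (\mathrm{Id}-\Phi\Phi^\top)^{1/2},\ 0\big)\quad\text{and}\quad\big(\Psi^\top,\ 0,\ (\mathrm{Id}-\Psi^\top\Psi)^{1/2}\big).$$
Each family is orthonormal, and $x_j\cdot y_l=-(\Phi\Psi)_{jl}$. Add $k$ new orthonormal directions $e_j$. Let $\gamma$ be a linear map from $\mathbb R^{n+3k}$ to Hermitian $d\times d$ matrices with $\gamma(x)\gamma(y)+\gamma(y)\gamma(x)=2\,x\cdot y$.

Put $p_j=\frac12(\gamma(e_j)+i\gamma(x_j))$ and $q_j=\frac12(\gamma(e_j)+i\gamma(y_j))$. Then
$$p_jp_l+p_lp_j=0,\qquad p_jq_l^*+q_l^*p_j=\tfrac12(\mathrm{Id}-\Phi\Psi)_{jl}.$$
Let $p=p_k\cdots p_1$, $q=q_k\cdots q_1$ and $\Gamma=\gamma(e_1)\cdots\gamma(e_k)$. In $pq^*p$, move each $p_j$ of the first factor to the right and use $p_jp=0$. This gives $pq^*p=2^{-k}\det(\mathrm{Id}-\Phi\Psi)\,p$.

The matrix $P_\Phi=p\Gamma=\prod_j\frac12(1+i\gamma(x_j)\gamma(e_j))$ is a product of commuting orthogonal projections. Its trace is $2^{-k}d$, since the nonconstant terms of the product are traceless. The same holds for $Q_\Psi=q\Gamma=\Gamma^*q^*$. As $\Gamma$ is unitary, $P_\Phi Q_\Psi P_\Phi=pq^*p\,\Gamma$, which proves the identity. ∎

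**Property 5 (Hidden label).** *Let $t$ be a function of $X$, uniform on $N$ values. Suppose that $(t,W)$ is within $\varepsilon$ of a law under which $t$ is uniform and independent of $W$. Suppose also that $t$ can be guessed from $(Y,W)$ with error probability at most $\varepsilon$. Then $I(X;Y\mid W)\ge\log N-o(1)$ as $\varepsilon\to0$.*

*Proof.* No guess from $W$ succeeds with probability above $1/N+\varepsilon$, so $H(t\mid W)\ge-\log(1/N+\varepsilon)$. Fano's inequality gives $H(t\mid Y,W)=o(1)$. ∎

**Property 6 (An SCC can reveal only a parity).** *Let $p,q$ be vertices of a strongly connected graph $S$, and let $\varepsilon>0$. There are $C^\infty$ mechanisms on $S$ with bounded private noises, in which $p$ also receives a sign $s$ and $q$ a sign $s'$, such that:*

- *the Jacobian is bounded entrywise in modulus by a fixed matrix of spectral radius less than 1;*
- *the solution $\omega$ has a density, and its law is within $\varepsilon$ of one depending only on $ss'$;*
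- *$ss'$ can be guessed from $(\omega_p,\omega_q)$ with error probability at most $\varepsilon$.*

*Proof.* All noises are uniform on $[0,1]$. If $p=q$, let $\omega_p$ be $ss'$ plus noise, and let the other variables be pure noise. Assume now that $p\neq q$.

*Two variables.* Let $1/\delta$ be a large integer, and let $\chi$ be the $\pm1$ square wave of period $\delta$ and mean zero. Choose a smooth $\delta$-periodic $\psi$ with $|\psi|\le\delta$, $\sup|\psi'|<1$ and $\int_0^1|\psi'-\chi|\le\delta$. The contraction
$$U=s\,\psi(V)+\xi,\qquad V=s'\psi(U)+\xi' \tag{1}$$
has a solution with density
$$1_{[0,1]}(u-s\psi(v))\;1_{[0,1]}(v-s'\psi(u))\;\big(1-ss'\psi'(u)\psi'(v)\big).$$
This is within $O(\delta)$ in $L^1$ of the density $1-ss'\chi(u)\chi(v)$ on $[0,1]^2$. The latter depends only on $ss'$ and forces $ss'=-\chi(U)\chi(V)$.

*Monotone form.* Put $\omega_p=U+V+\kappa(U-V)$ and $\omega_q=U+V-\kappa(U-V)$. Along the first curve of (1),
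$$\frac{d\omega_p}{d\omega_q}=\frac{(1+s\psi')-\kappa(1-s\psi')}{(1+s\psi')+\kappa(1-s\psi')},$$
and the second curve is symmetric. For small $\kappa>0$, system (1) therefore reads $\omega_p=g(\omega_q)$, $\omega_q=\tilde g(\omega_p)$, with slopes in a fixed compact subset of $(0,1)$. Here $g$ depends on $(s,\xi)$ and $\tilde g$ on $(s',\xi')$.

*Embedding in $S$.* Let each vertex $v\ne p,q$ equal the mean of its parents in $S$ plus $\eta\xi_v$. Solving these linear equations, the mean of the parents of $p$ is $(1-\lambda)\omega_p+\lambda\omega_q+\eta\zeta$. Here $\zeta$ is a linear combination of the $\xi_v$, and $\lambda\in(0,1]$ because a directed path leads from $q$ to $p$.

Let $p$ apply to this mean the function $F$ defined by
$$F\big((1-\lambda)g(x)+\lambda x\big)=g(x).$$
The slope $g'/((1-\lambda)g'+\lambda)$ of $F$ lies in a compact subset of $(0,1)$. The equation of $p$ becomes $\omega_p=g(\omega_q+\eta\zeta/\lambda)$. Treat $q$ symmetrically.

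The Jacobian is dominated by an irreducible substochastic matrix with two row sums below 1, which has spectral radius less than 1. Given the $\xi_v$, the two curves are those of (1) translated by $O(\eta)$. By Scheffé's lemma, the density of their intersection converges in $L^1$ to the untranslated one as $\eta\to0$. Finally, $\omega$ is an invertible linear function of $\omega_p$, $\omega_q$ and the $\xi_v$, and this function does not involve the signs. ∎

### A.2 Proof of Theorem 1

A crossing pattern consists of variables in gates, equally many from each side. Hence $N(\mathcal G)\le N(\mathcal G^{\max})\le\sum_j\binom aj\binom bj=\binom{a+b}a$.

Let $\alpha$ and $\beta$ collect the latent parents of $A$ and of $B$. They are independent, since no bidirected edge joins the sides. Order the SCCs $S_1,S_2,\dots$ of $\mathcal G$ within $A\cup B$ topologically, and condition on $W\cap S_1,W\cap S_2,\dots$ in turn.

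Every parent of $A$ lies in $A\cup W$. By (R2), after step $i$ the variables of $A$ in $S_1,\dots,S_i$ are therefore Borel functions of $\alpha$ and the conditioned values. The same holds for $B$ and $\beta$. We claim that, almost surely, the conditional law of $(\alpha,\beta)$ after step $i$ has the form
$$\prod_{j\le i}D_j(\alpha,\beta)\;\mu(d\alpha)\,\nu(d\beta), \tag{2}$$
where $\mu,\nu$ are finite measures and all factors may depend on the conditioned values.

If $S_i\subseteq A$, we are conditioning on a function of $\alpha$. Disintegrating $\mu$ gives (2) with $D_i=1$. The case $S_i\subseteq B$ is symmetric.

Otherwise, let $u$ and $v$ be the values of $W\cap S_i\cap A$ and $W\cap S_i\cap B$. Solving each side of $S_i$ gives $u=\varphi_\alpha(v)$ and $v=\psi_\beta(u)$. These maps are $C^1$ by the implicit function theorem. By (R2), the system has a unique solution for every $(\alpha,\beta)$. Apply Property 2 to the normalized $\mu$ and $\nu$, and multiply the resulting identity by $\prod_{j<i}D_j$. By (R3), the exceptional null set has conditional probability zero. This gives (2) with
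$$D_i=\big|\det\big(\mathrm{Id}-\varphi'_\alpha(v)\psi'_\beta(u)\big)\big| .$$

We now expand $D_i$ over cycles, as in Mason (1956). Pairing complementary minors is also the device behind the bound $\binom{a+b}a$ in the two families theorem of Lovász (1977).

Write $S=S_i$. Let $L_A$ be the rows $S\cap A$ of $\mathrm{Id}-\partial f_S/\partial v_S$, evaluated at the solution of that side given $v$. This matrix depends only on $\alpha$ and the conditioned values. Define $L_B$ symmetrically. Block elimination and Laplace expansion give
$$D_i=\frac{\big|\sum_{J}\pm\det L_A[J]\,\det L_B[S\setminus J]\big|}{|\det L_A[S\cap A]|\;|\det L_B[S\cap B]|},$$
where $J$ ranges over subsets of $S$ of size $|S\cap A|$.

A term can be nonzero only if $J=\pi(S\cap A)$ for a permutation $\pi$ of $S$ that sends each vertex to itself or to a parent. The nontrivial cycles of $\pi$ form a disjoint family whose crossing pattern is $J\triangle(S\cap A)$. So $D_i$ has the form in Property 3(a), in dimension equal to the number of patterns within $S_i$.

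Every cycle lies in one SCC, so these dimensions multiply to $N(\mathcal G)$. Taking tensor products, Property 3(a) gives $I(\alpha;\beta\mid W=w)\le\log N(\mathcal G)$. The left side is measurable in $w$, so the successive almost-sure statements combine by Fubini's theorem. Given $w$, $X$ is a function of $\alpha$ and $Y$ is a function of $\beta$, and data processing concludes. ∎

### A.3 Proof of Theorem 2

Item 1 is the cited soundness result. The upper bound in item 2 follows from Property 1 and Theorem 1, since $a+b\le|W|$ and $W\neq\emptyset$. We prove the lower bounds.

*A chain of blocks.* Take a σ-open walk in $\mathcal G^c$. Call *blocks* its two endpoints and the nonempty intersections of $\mathbb C_W$ with SCCs. A *source* is a vertex outside $\mathbb C_W$, or a latent vertex placed on a bidirected edge between distinct clusters. A source *links* two blocks if it has a directed path, possibly trivial, to each of them that meets $\mathbb C_W$ at most in its last vertex.

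Cut the walk at its vertices in $\mathbb C_W$. No piece contains an inner collider. There are two cases.

- The piece has an arrowhead at each of its ends in $\mathbb C_W$. Then its top is a source linking the blocks of its ends. A bidirected self-loop at the top can be replaced by its vertex, or dropped if that vertex is in $\mathbb C_W$.
- The piece is a directed path $C\to C'\to\cdots$ with $C\in\mathbb C_W$. Then $C'$ is in the SCC of $C$. If $C'\in\mathbb C_W$, the two ends are in one block. Otherwise $C'$ links the two blocks, since it can follow a path within its SCC until it first meets $\mathbb C_W$.

Deleting repetitions, we obtain distinct blocks $\mathsf B_0,\dots,\mathsf B_r$ running from $\mathbb C_X$ to $\mathbb C_Y$, where source $j$ links $\mathsf B_{j-1}$ and $\mathsf B_j$.

The graph $\mathcal G^{\max}$ contains $m$ vertex-disjoint copies of $\mathcal G^c$ without self-loops. Information adds over independent models on these copies, and unused variables can be independent noise. It suffices to obtain nearly one bit on a single copy.

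*The intended solution.* Source $j$ draws an independent uniform sign $s_j$. On the SCC of each inner block $\mathsf B_j$, use Property 6 with signs $s_j,s_{j+1}$, taking for $p,q$ the ends of the two incoming paths. Both are in $W$. Let $\omega$ collect the solutions, with uniform noise on $[0,1]$ at all other vertices, and let $R$ bound all $|\omega_v|$.

The signs must travel along paths that may overlap these SCCs, so we store them in high-order digits. Give each pair (path, observed vertex outside $W$ on it) its own integer exponent $e\ge1$, decreasing along each path. Let $b_e=(1+s_j)/2$, where $j$ is the source of the path. We build a model whose solution is
$$z_v=\omega_v+\sum_{e\text{ at }v}K^eb_e . \tag{3}$$

*The mechanisms.* Let $\rho$ be smooth, 1-Lipschitz and periodic with integer period, with $\rho(x)=x$ on $[-R,R]$. Let $K$ be a large even multiple of this period. Let $\theta:\mathbb R\to[0,1]$ be smooth and 2-periodic, equal to 0 within $1/4$ of even integers and to 1 within $1/4$ of odd integers. Under (3), we have $\rho(z_v)=\omega_v$, and $\theta(z_v/K^e)=b_e$ for each exponent $e$ at $v$.

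In the mechanism of $\omega_v$, replace each argument $\omega_u$ by $\rho(z_u)$. For each exponent $e$ at $v$, add $K^e\theta(z_u/K^{e'})$, where $u$ precedes $v$ on the path and $e'>e$ is its exponent. The first observed vertex of a path reads its bit directly from a latent variable. The vertices $p,q$ read their signs in the same way, and interpolate linearly between the corresponding mechanisms.

Since $\rho$ and the noises are bounded, these changes add $O(1/K)$ to the entrywise bound on the Jacobian. For large $K$ its spectral radius stays below 1, so the model contracts a weighted maximum norm. Thus (R1) and (R2) hold, and (3) is the unique solution. It has a density, so (R3) holds.

*The information.* The sign $s_1$ is a function of $X$, and $s_r$ is a function of $Y$. The variables of $W$ carry no digits. By Property 6, $W$ reveals every product $s_js_{j+1}$ with total error probability at most $r\varepsilon$. Its law given the signs is within $r\varepsilon$ of one depending only on these products, which are jointly independent of $s_1$. Property 5 with $t=s_1$ gives nearly one bit.

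*Item 3.* For a d-open walk only the first kind of piece occurs, so we may take single vertices as blocks. Use each path $\ell$ times, with independent signs $s_{j,1},\dots,s_{j,\ell}$. At inner block $j$, let $\omega_v$ be $\sum_{l}2^ls_{j,l}s_{j+1,l}$ plus noise. The same construction gives $\ell$ bits, and $\ell$ is arbitrary. ∎

### A.4 Proof of Theorem 3

By Theorem 1, only the lower bound is needed, and we may assume $N=N(\mathcal G^{\max})>1$. Let $\Omega$ be the variables of $A\cup B$ whose cluster is not alone in its SCC. By the definition of a split, the variables of $\Omega_A=\Omega\cap A$ are children of $X$ in $\mathcal G^{\max}$, and those of $\Omega_B=\Omega\cap B$ are children of $Y$.

For each pattern $t$, choose a family of disjoint cycles in $\Omega$ realizing it. Let $\pi_t(v)$ be the predecessor of $v$ in this family, or $v$ itself if it is on no cycle. Put $J_t=\pi_t(\Omega_A)$. Then $t=J_t\triangle\Omega_A\subseteq W$, so $J_t\cap W$ determines $t$.

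Choose an $\Omega_B\times\Omega$ matrix $M$ with $M_{vv}=1$, generic entries $M_{vu}$ for parents $u$ of $v$, and zeros elsewhere. Distinct matchings of rows to columns give distinct monomials. Hence every $M[\Omega\setminus J_t]$, and every principal submatrix on a subset of $\Omega_B$, is invertible. Constants $c$ below depend only on $M$.

Fix a small $\delta>0$ and a smooth function $h$ with
$$h'>0,\qquad h(0)=0,\qquad h(x+1)=h(x)+1,\qquad h(\pm\delta)=\pm(\tfrac12-\delta).$$
We apply $h$ to vectors coordinatewise. Note that $|h(x)-x|\le1$.

*The model.* Variables outside $\Omega$ are independent standard Gaussians. One variable of $X$ measurably encodes a uniform pattern $t$ and an independent centered isotropic Gaussian $x$ on $\ker M$, with standard deviation $\sigma$. One variable of $Y$ encodes $y\sim\mathcal N(0,\tau^2\mathrm{Id}_\Omega)$.

Let $\xi$ and $\zeta$ be vectors of private standard Gaussian noises. The values $z$ of $\Omega$ satisfy
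$$R_t(z-x)=\xi,\qquad M\,h(z-y)=\zeta . \tag{4}$$
If $v$ is the $i$-th vertex of $\Omega_A$, its row in $R_t$ is the unit vector $e_v$ when $\pi_t(v)=v$, and $e_{\pi_t(v)}+\kappa^{2^i}e_v$ otherwise. For $\kappa>0$, each row $v$ of (4) can be solved for $z_v$ as a smooth function of its parents in $\Omega$. This defines the mechanisms.

*Regularity.* By the mean value theorem, an increment of the left side of (4) equals $\binom{R_t}{M\Delta}$ times the increment of $z$. Here $\Delta$ is diagonal with entries in $[\min h',\max h']$.

Expand a principal minor of this matrix multilinearly in the rows of $R_t$. Different terms carry different powers of $\kappa$. Each coefficient is a constant times a product of entries of $\Delta$. The constant is nonzero for the term that chooses $e_v$ in every row. For small $\kappa>0$, the lowest nonzero term therefore dominates, uniformly in $\Delta$.

Every subsystem of (4) is thus given by a local diffeomorphism whose increments are bounded below. Its image is open and closed, so it is a global diffeomorphism. This gives (R2), and (R3) follows by change of variables.

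*Reduction to $\kappa=0$.* Write $J=J_t$ and $u=z-y$. At $\kappa=0$, after reindexing $\xi$, system (4) has the unique solution
$$u_J=x_J-y_J+\xi,\qquad h(u_{\Omega\setminus J})=M[\Omega\setminus J]^{-1}\big(\zeta-M[J]\,h(u_J)\big). \tag{5}$$
As $\kappa\to0$, the density of $z$ given $(t,x,y)$ converges pointwise to that of (5), and hence in $L^1$. It suffices to check the hypotheses of Property 5 for (5).

*Decoding.* Condition on $t$. For $j\in J$, the variable $u_j$ is Gaussian with variance at least 1. It lies within $\delta$ of $\mathbb Z$ with probability at most $c\delta$.

For $j\notin J$, the variable $h(u_j)$ is Gaussian given $u_J$, with variance at least $1/c$. If $u_j$ is farther than $\delta$ from $\mathbb Z$, then $h(u_j)$ is within $\delta$ of $\mathbb Z+\frac12$. This also has probability at most $c\delta$.

So, with probability $1-O(\delta)$,
$$J_t\cap W=\{j\in\Omega\cap W:\operatorname{dist}(z_j-y_j,\mathbb Z)>\delta\},$$
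and $(Y,W)$ determines $t$.

*Hiding.* Let $p_ty$ be the unique vector of $\ker M$ agreeing with $y$ on $J_t$, and put $x'=x-p_ty$. By (5), $u=x'+r$, where $r$ is a function of $(t,x',\xi,\zeta)$. It satisfies $r_J=\xi$ and $Mr=\zeta+M(u-h(u))$. Hence $|r|\le c(1+|\xi|+|\zeta|)$, and $z=x'+y+r$.

Shifting an isotropic Gaussian of standard deviation $\sigma$ by a vector $v$ moves its law by at most $|v|/\sigma$. Replacing $x'$ by $x$ throughout therefore changes the law of $(t,z)$ by at most $c\tau/\sigma$. After this replacement, $y$ is independent of $(t,x,r)$, so deleting $r$ changes the law by at most $c/\tau$. The remaining vector $x+y$ is independent of $t$. The variables of $W\setminus\Omega$ are independent noise.

Choose $\delta$ small, then $\tau$ large, then $\sigma$ large, and finally $\kappa$ small. Property 5 gives $\mathrm{Cap}\ge\log N$. ∎

### A.5 Proof of Theorem 4

Consider the factor $D_i$ in (2) for an SCC $S$ meeting both sides. The nonzero columns of $\varphi'_\alpha$ lie in $V_S$, and those of $\psi'_\beta$ lie in $U_S$. Hence $D_i=|\det(\mathrm{Id}-\Phi_S\Psi_S)|$, where $\Phi_S=\varphi'_S/\lambda_S$ depends on $\alpha$ and $\Psi_S=\lambda_S\psi'_S$ depends on $\beta$. Both have norm at most 1.

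Since $\det(\mathrm{Id}-\Phi\Psi)=\det(\mathrm{Id}-\Phi^\top\Psi^\top)$, we may assume that $\Phi_S$ has $\min(|U_S|,|V_S|)$ rows. Form block-diagonal matrices $\Phi$ and $\Psi$ over all such $S$. Then $\prod_iD_i=|\det(\mathrm{Id}-\Phi\Psi)|$, and $\Phi$ has $k\le\min(a,b)$ rows.

By Property 4 this determinant is nonnegative. After absorbing the factor $2^k$ into $\mu$, Property 3(b) applies with $N=2^k$. Therefore $I(X;Y\mid W=w)\le k\le\min(a,b)$.

For sharpness in Example 2, run $\min(a,b)$ independent copies of (1) between $C_U$ and $C_V$, and let unused variables be noise. Read the signs $s$ from the binary digits of a uniform variable of $C_X$, and the signs $s'$ from one of $C_Y$. The model is regular, and both response maps are 1-Lipschitz. By the density computed after (1) and Property 5, $I(X;Y\mid W)\to\min(a,b)$ as $\delta\to0$. ∎
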